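# SHARP RISK BOUNDS FOR SPARSE ADDITIVE QUANTILE REGRESSION WITHOUT INCOHERENCE OR SELF-CALIBRATION

Claude

*Autonomous unpublished manuscript*

We study sparse additive quantile regression with $s$ active components out of $d$, each in a reproducing kernel Hilbert space with eigenvalue decay $\ell^{-1/\alpha}$. The fast oracle inequality of Lv, Lin, Lian and Huang requires sup-norm, incoherence and self-calibration assumptions. We construct an adaptive estimator that dispenses with all three. Under quadratic self-calibration alone, its excess risk bound is of smaller order than theirs. Under a local condition on the noise in place of self-calibration, it satisfies an oracle inequality that permits arbitrary dependence among the covariates and misspecification of the model. We also prove lower bounds. In a range that allows $\log d$ to grow as a power of $n$, the minimax excess risk under self-calibration with constant $V\le\infty$ is of exact order
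$$\min(V,v_*)^{\frac{1-\alpha}{1+\alpha}}\,s\,n^{-\frac1{1+\alpha}},\qquad v_*=\max\{1,\sqrt s\,(s/n)^{\alpha/2}\}.$$
Thus, in this range, the three assumptions can be removed at no cost exactly when $s\lesssim n^{\alpha/(1+\alpha)}$.

*Keywords and phrases:* quantile regression, additive models, minimax rate, dependent covariates, offset Rademacher complexity.

## 1. Introduction.

Sparse additive quantile regression (SAQR) describes a conditional quantile as a sum of a few univariate functions chosen from many. The method needs very little from the noise. Its theory, however, asks a good deal of the covariates, and those requirements are hard to check when the dimension exceeds the sample size.

Write $\nu_n=n^{-1/(1+\alpha)}$ for the univariate rate in a reproducing kernel Hilbert space (RKHS). Theorem 2 of Lv, Lin, Lian and Huang [11] bounds the excess risk of a doubly penalized estimator by a quantity of order
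$$\frac{\zeta}{c_1\beta_q^2(S)}\;s\Big(\nu_n+\frac{\log\tilde d}{n}\Big),\qquad \tilde d\ge d,\quad \zeta\gtrsim\sqrt{\log\tilde d}.\tag{1.1}$$
Here $c_1$ is a self-calibration constant and $\beta_q(S)\le1$ is an incoherence constant. A sup-norm inequality and $\log d\le\sqrt n$ are also assumed. Without incoherence and self-calibration, their bound is no better than $s\sqrt{\nu_n}$. They leave the minimax lower bound as an open question.

For mean regression, fast rates under independence or compatibility conditions are given in [7, 17, 19]. Suzuki [18] avoids such conditions for the in-sample squared error, and [4] treats dependent designs without sparsity. Haris, Simon and Shojaie [5] obtain the rate $s(\nu_n+\log d/n)$ for general losses, under both a compatibility condition and a margin condition. For the quantile loss, [3] studies $\ell_0$-penalized linear models. Madrid Padilla and Chatterjee [12] use only a local condition on the noise, and measure the in-sample error by a Huber-type loss. Their bound for an arbitrary high-dimensional design has the slow rate. The additive extension [21] assumes independent covariates when the dimension grows. To our knowledge, the optimal excess risk of SAQR under arbitrary dependence has not been determined.

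We obtain three results. Theorem 1 keeps quadratic self-calibration and removes the sup-norm assumption, the incoherence assumption, the restriction on $d$ and the factor $\zeta/\beta_q^2(S)$. It also reduces the power of $1/c_1$ in the nonparametric term. Theorem 2, the main result, removes self-calibration as well. Apart from the cost of variable selection, its rate is
$$s\nu_n+\sqrt s\,(s/n)^{1-\alpha/2}.\tag{1.2}$$
Theorem 3 shows that both terms of (1.2), and the power of $1/c_1$, are optimal. This answers the question of [11] for the excess risk.

The difficulty is that a sum of $s$ bounded components can be as large as $s$, while the quantile risk is curved only near the true quantile. A direct localization argument loses a power of $s$ for this reason. We use offset Rademacher complexities [10, 16], taking the loss of [12] as the offset. The main new step, Lemma 4, clips a ridge fit of the noise and controls the part removed by the Gaussian Poincaré inequality. Points of high leverage also cause the $d^{3/2}/n$ risk of constrained least squares found in [20]. That loss can be avoided by other estimators, whereas the second term of (1.2) cannot.

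The results have three limitations. The estimator searches over supports, so we do not claim polynomial running time. We bound the excess risk only, since the components need not be identifiable without incoherence. Finally, when variable selection is the dominant cost, Theorem 2 is matched only up to logarithmic factors.

Section 2 gives the assumptions, Section 3 the estimator and the results, and Section 4 the proofs.

## 2. Model and Assumptions.

We observe $2n$ independent copies of $(x,y)\sim P$, where $x=(x_1,\dots,x_d)$ and $n\ge3$. The empirical measures of the two halves are $P_n$ and $P_n'$. Let $f^*(x)$ be a conditional $\tau$-quantile of $y$, with $P|f^*|<\infty$. Define
$$\rho_\tau(u)=u(\tau-1\{u\le0\}),\qquad \ell_f=\rho_\tau(y-f(x)),\qquad \mathcal R(f)=P(\ell_f-\ell_{f^*}).$$
No moment of $y$ is required. The norm of $L^2(P)$ is $\|\cdot\|_2$.

For $1\le j\le d$, let $\mathcal H_j$ be a separable RKHS of functions of $x_j$, with norm $\|\cdot\|_K$ and a measurable kernel satisfying $K_j(z,z)\le1$. Let $\mathcal H_0=\mathbb R$ contain the intercept. As in [11], we work with
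$$\mathcal F=\Big\{f=\sum_{j=0}^df_j:\ \|f_j\|_K\le1\text{ for all }j\Big\},$$
whose members are regarded as tuples of components. Put
$$|f|_1=\sum_{j\ge1}\|f_j\|_K,\qquad \mathcal F_s=\{f\in\mathcal F:\ f_j\ne0\text{ for at most }s\text{ indices }j\ge1\}.$$
Then $\|f\|_\infty\le1+|f|_1$. Throughout, $1\le s\le\min(n,d)$ and $L=\log(ed/s)$.

Let $b_{j1}\ge b_{j2}\ge\cdots$ be the nonzero eigenvalues of $K_j$ under the law of $x_j$. The eigenfunctions $\psi_{j\ell}$ are taken orthonormal in $\mathcal H_j$, so that $\|\psi_{j\ell}\|_2^2=b_{j\ell}$. Outside a null set, which we discard, $K_j(z,\cdot)$ lies in their closed span.

Assumption 1 is always in force. The others are used only where stated.

ASSUMPTION 1. **(Spectral Assumption)** *For some $\alpha\in(0,1)$ and $C_0\ge1$, $b_{j\ell}\le C_0\ell^{-1/\alpha}$ for all $j,\ell$.*

ASSUMPTION 2. **(Sup-norm Assumption)** *For some $C_1\ge1$, $\|f\|_\infty\le C_1\|f\|_2^{1-\alpha}\|f\|_K^\alpha$ for all $j$ and $f\in\mathcal H_j$.*

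ASSUMPTION 3. **(Self-Calibration Assumption)** *We have $f^*\in\mathcal F$, and for some $V\ge1$, $\|f-f^*\|_2^2\le V\mathcal R(f)$ for all $f\in\mathcal F$ with $|f|_1\le|f^*|_1$.*

ASSUMPTION 4. **(Local Growth Assumption)** *For some $c_0>0$, the function $F_x(u)=P(y\le f^*(x)+u\mid x)$ almost surely satisfies $F_x(0)=\tau$ and $|F_x(u)-\tau|\ge c_0|u|$ for $|u|\le1$.*

Assumptions 1 and 2 are those of [11], and involve only the marginal laws. Assumption 4 is the condition of [12]. It holds whenever the conditional density is bounded below near the quantile, and it places no restriction on the design.

*Remark 1.* Assumption 3 follows, with $V=1/c_1$, from Assumption 3 of [11] with $q=2$. Indeed, let $S$ be the active set. If $|f|_1\le|f^*|_1$, then $\sum_{j\notin S\cup\{0\}}\|f_j\|_K\le\sum_{j\in S}\|f_j-f_j^*\|_K$, so $f$ lies in their restricted set. They also allow an $L^q$ norm with $q<2$, a variant that Theorem 1 does not cover. However, if some active component has norm less than one, their incoherence assumption then makes the $L^q$ and $L^2$ norms equivalent on that RKHS. This excludes Sobolev spaces with uniform marginals.

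*Remark 2.* For fixed kernels and marginals, $V$ must grow with the signal. Since $\mathcal R(f)\le\|f-f^*\|_2$, Assumption 3 forces $\|f-f^*\|_2\le V$ for every admissible $f$. Take $f=\sum_{j=1}^k\pm\psi_{j1}$ with $k=\lfloor|f^*|_1\rfloor$ and average over the signs. This gives $V^2\ge k\min_jb_{j1}$. With $s$ components of constant norm, $V$ is therefore at least of order $\sqrt s$, even for independent covariates. This is why a bound free of $V$ is needed.

## 3. The Estimator and Main Results.

Let $T_M(u)=\max(-M,\min(u,M))$. The estimator has two stages, and its only input is a confidence parameter $t\ge1$.

*Candidates.* For $k\in\{1,\dots,\min(n,d)\}$, $r\in\{0,1/n,2/n,\dots,k\}$ and $M\in\{1,\dots,4n\}$, put $\mathcal F_{k,r}=\{f\in\mathcal F_k:|f|_1\le r\}$. Let $\hat f_{k,r,M}$ minimize
$$f\longmapsto\sup_{f'\in\mathcal F_{k,r}}P_nT_M(\ell_f-\ell_{f'})\tag{3.1}$$
over $\mathcal F_{k,r}$, to within $1/n$. For $M=4n$ the truncation is inactive, and this is empirical risk minimization. Truncated min-max criteria of this kind appear in Audibert and Catoni [1].

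*Selection.* List the candidates in nondecreasing order of $|\cdot|_1$, and take the first as the incumbent. Put $u_n=(t+8\log(2n))/n$. Going through the list, replace the incumbent $f$ by the next candidate $f'$ if
$$P_n'(\ell_f-\ell_{f'})>\vartheta(f,f'):=\sqrt{2u_nP_n'(f-f')^2}+3(2+|f|_1+|f'|_1)u_n.\tag{3.2}$$
The estimator $\hat f$ is the last incumbent. The threshold is an empirical Bernstein bound, as in [14]. All the classes are separable in the sup-norm, so every choice can be made measurably.

### 3.1. A Fast Rate without Incoherence.

THEOREM 1. *Suppose that $f^*\in\mathcal F_s$ and that Assumptions 1 and 3 hold. With probability at least $1-2e^{-t}$,*
$$\mathcal R(\hat f)\le C\Big\{V^{\frac{1-\alpha}{1+\alpha}}s\nu_n+\frac{VsL}{n}+\frac{(s+V)(t+\log n)}n\Big\},$$
*where $C$ depends only on $\alpha$ and $C_0$.*

At the confidence level of [11], $t=A\log\tilde d$, the right side is at most $Cc_1^{-1}s(\nu_n+A\log\tilde d/n)$. This is (1.1) without the factor $\zeta/\beta_q^2(S)$, under two of its four assumptions and for every $d$.

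### 3.2. An Oracle Inequality without Self-Calibration.

In the next result $f^*$ need not be sparse, smooth or additive. Put
$$v_*=\max\{1,\sqrt s\,(s/n)^{\alpha/2}\},\qquad w_*=\min\{s,\sqrt{s\log n}\}.$$

THEOREM 2. *Suppose that Assumptions 1 and 4 hold, and let $\eta\in(0,1]$. For each $s$, with probability at least $1-2e^{-t}$,*
$$\mathcal R(\hat f)\le(1+\eta)\inf_{f\in\mathcal F_s}\mathcal R(f)+C\Big(\Delta+\frac{st}n\Big),$$
*where $C$ depends only on $\alpha,C_0,c_0,\eta$, and*
$$\Delta=s\nu_n+\sqrt s\Big(\frac sn\Big)^{1-\alpha/2}+\frac{w_*sL}n.\tag{3.3}$$
*Suppose in addition that Assumption 2 holds, and that either $\alpha<1/2$ or $s\nu_n\log^3n\le1$. Then the middle term of (3.3) can be deleted, with $C$ depending also on $C_1$.*

The larger of the first two terms of (3.3) equals $v_*^{(1-\alpha)/(1+\alpha)}s\nu_n$. The nonparametric cost of poor calibration therefore stops increasing once $V$ reaches $v_*$.

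### 3.3. Minimax Lower Bounds.

The lower bounds already hold for a known design and Gaussian errors:
$$y=f^*(x)+\xi-z_\tau,\qquad \xi\sim N(0,1)\text{ independent of }x,\tag{3.4}$$
where $z_\tau$ is the standard normal $\tau$-quantile. In this subsection $c_0$ is the minimum of the standard normal density on $[z_\tau-1,z_\tau+1]$, and $V_0=28/c_0$.

Let $\mathcal P(s,V)$ be the set of models with $f^*\in\mathcal F_s$ that satisfy Assumptions 1, 3 and 4, where each $K_j$ is the linear kernel on the unit ball of $\ell^2$. Assumption 3 is void when $V=\infty$. Every kernel of Section 2 reduces to this one through its feature map. The designs used for part (a) below have finite support, so they can also be coded by real covariates.

THEOREM 3. *Let $s\nu_n\le1$. The infima below are over all estimators.*

(a) *For every $V\in[V_0,\infty]$, with $c>0$ depending only on $\alpha$ and $\tau$,*
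$$\inf_{\tilde f}\sup_{\mathcal P(s,V)}\mathbb P\Big(\mathcal R(\tilde f)\ge c\min(V,v_*)^{\frac{1-\alpha}{1+\alpha}}s\nu_n\Big)\ge\frac12.$$

(b) *Fix any kernel $K$ and law $Q$ such that the members of the RKHS have $Q$-mean zero and $b_\ell\asymp\ell^{-1/\alpha}$. If $sL\le n$, there is a design with all marginals equal to $Q$ such that, in model (3.4),*
$$\inf_{\tilde f}\sup_{f^*\in\mathcal F_s}\mathbb P\Big(\mathcal R(\tilde f)\ge c\Big\{s\nu_n+\frac{s^{3/2}L}{n\log(es)}\Big\}\Big)\ge\frac12,$$
*where $c>0$ depends only on $K,Q,\tau$.*

By the minimax excess risk we mean the smallest bound that some estimator guarantees with probability at least $3/4$, uniformly over the class.

COROLLARY 1. *Let $s\nu_n\le1$ and $L\sqrt{\log n}\le(n/s)^{\alpha/2}$. Uniformly in $V\in[V_0,\infty]$, the minimax excess risk over $\mathcal P(s,V)$ is of exact order*
$$\min(V,v_*)^{\frac{1-\alpha}{1+\alpha}}s\nu_n.$$
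*It is attained by $\hat f$ without knowledge of $s$, $\alpha$ or $V$.*

For $V=\infty$ this rate is (1.2). In the range of the corollary, uniform consistency is then possible if and only if $s=o(n^{(2-\alpha)/(3-\alpha)})$. This exponent always exceeds $1/2$. By comparison, the incoherence-free bound of [11] tends to zero only if $s=o(n^{1/(2+2\alpha)})$.

COROLLARY 2. *Let each $\mathcal H_j$ consist of the mean-zero functions in the Sobolev space of order $1/(2\alpha)$ on $[0,1]$. Let $s\nu_n\log^3n\le1$ and $sL\le n$. Consider all models with $f^*\in\mathcal F_s$ that satisfy Assumption 4 and have uniform marginals, with an arbitrary copula. The minimax excess risk lies between constant multiples of*
$$s\nu_n+\frac{s^{3/2}L}{n\log(es)}\qquad\text{and}\qquad s\nu_n+\frac{s^{3/2}L\sqrt{\log n}}n.$$

If $d$ is polynomial in $n$, the classical Sobolev rate $s\nu_n$ therefore holds under every copula precisely when $s\lesssim n^{2\alpha/(1+\alpha)}$, up to logarithmic factors in this threshold.

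## 4. Main Proofs.

Let $H(u)=\min(u^2,|u|)$. This function is 2-Lipschitz, and for $B\ge1$,
$$H(u+v)\le4H(u)+4H(v),\qquad T_B(u)^2\le BH(u),\qquad u^2\le BH(u)+u^4/B^2.\tag{4.1}$$
Since $\mathcal R(f)=\mathbb E\int_0^{(f-f^*)(x)}(F_x(u)-\tau)\,du$, Assumption 4 and the monotonicity of $F_x$ give, as in [12],
$$PH(f-f^*)\le\frac2{c_0}\mathcal R(f),\qquad PH(f-f')\le\frac8{c_0}\{\mathcal R(f)+\mathcal R(f')\}.\tag{4.2}$$

The $\sigma_i$ are independent random signs, and $P_n\sigma g=n^{-1}\sum_i\sigma_ig_i$, where $g_i$ is the value of $g$ at the $i$th observation. We use the contraction inequality in the form of Meir and Zhang [15]: for $\Lambda$-Lipschitz maps $\varphi_i$ and any functional $c(g)$,
$$\mathbb E_\sigma\sup_g\Big\{\sum_i\sigma_i\varphi_i(g_i)+c(g)\Big\}\le\mathbb E_\sigma\sup_g\Big\{\Lambda\sum_i\sigma_ig_i+c(g)\Big\}.\tag{4.3}$$
For a finite set $U\subset\mathbb R^n$ and $a>0$, the exponential moment of order $2a$ gives the bound (see [10])
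$$\mathbb E\max_{u\in U}\sum_i(\sigma_iu_i-au_i^2)\le\frac{\log|U|}{2a}.\tag{4.4}$$
The inequalities of Bernstein, Hoeffding, Dudley and Fano, and the Gaussian Poincaré inequality, can be found in [2, 13].

### 4.1. Concentration, Selection and Effective Dimension.

LEMMA 1. *Let $Z_1,\dots,Z_n$ be independent and let $G=G_1\cup\dots\cup G_N$. Suppose that $|u_g|\le M$ and $n^{-1}\sum_i\mathbb Eu_g(Z_i)^2\le Mw(g)$ for $g\in G$. Put*
$$Y(g)=\frac1n\sum_i\{\mathbb Eu_g(Z_i)-u_g(Z_i)\},\qquad \Phi=\max_{k\le N}\mathbb E\sup_{g\in G_k}\{Y(g)-w(g)/16\}_+.$$
*For $t>0$, with probability at least $1-e^{-t}$,*
$$\sup_{g\in G}\{Y(g)-w(g)\}\le2\Phi+CM(1+t+\log N)/n.$$
*The same bound with $t=0$ holds in expectation.*

PROOF. For $l\ge0$, let $a_l=2^lM/n$ and $Y_{kl}=\sup\{Y(g)_+:g\in G_k,\ w(g)\le a_l\}$. Then $\mathbb EY_{kl}\le\Phi+a_l/16$. Talagrand's inequality for independent variables [6] states that, with probability at least $1-e^{-z}$,
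$$Y_{kl}\le2\mathbb EY_{kl}+C\sqrt{Ma_lz/n}+CMz/n.$$
The right side is at most $2\Phi+a_l/4+C'Mz/n$. Take $z=t+\log N+l+1$ and a union bound over $k$ and $l$. Since $C'Ml/n\le a_l/4+C''M/n$, we obtain
$$Y_{kl}\le2\Phi+a_l/2+CM(1+t+\log N)/n\quad\text{for all }k,l.$$
The least $l$ with $w(g)\le a_l$ satisfies $a_l/2\le w(g)+M/n$. This proves the first claim, and integration in $t$ gives the second. □

LEMMA 2. *With probability at least $1-e^{-t}$, for every candidate $f'$ there is a candidate $f$ with $|f|_1\le|f'|_1$ and*
$$\mathcal R(\hat f)\le\mathcal R(f)\le\mathcal R(f')+C\|f-f'\|_2\sqrt{u_n}+C(1+|f'|_1)u_n.$$

PROOF. Condition on the first half of the sample. For a pair of candidates, put $b=2+|f|_1+|f'|_1$, $\varsigma=\|f-f'\|_2$ and $\hat\varsigma^2=P_n'(f-f')^2$. We have $P(f-f')^4\le b^2\varsigma^2$. Apply Bernstein's inequality, and the sub-Gaussian lower tail bound for nonnegative variables. With probability at least $1-4e^{-nu_n}$,
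$$|(P-P_n')(\ell_f-\ell_{f'})|\le\varsigma\sqrt{2u_n}+\tfrac23bu_n,\qquad|\varsigma-\hat\varsigma|\le b\sqrt{2u_n}.$$
There are at most $8n^4$ candidates, so these bounds hold for all pairs with probability at least $1-e^{-t}$. They imply $|(P-P_n')(\ell_f-\ell_{f'})|\le\vartheta(f,f')$. Hence every replacement lowers the true risk.

Let $f$ be the incumbent just after $f'$ has been examined. Then $|f|_1\le|f'|_1$ and $\mathcal R(\hat f)\le\mathcal R(f)$. Either $f=f'$, or (3.2) failed and $\mathcal R(f)\le\mathcal R(f')+2\vartheta(f,f')$. The bound on $\hat\varsigma$ finishes the proof. □

Fix $\bar f\in\mathcal F_s$ and put $G=\mathcal F_s-\bar f$. Its members are bounded by $4s$. For $J\subset\{1,\dots,d\}$ with $|J|=s$, let $I_J$ be the union of $J$, $\{0\}$ and the support of $\bar f$. Let $G_J$ consist of the members of $G$ supported in $I_J$. There are at most $e^{sL}$ such classes, they cover $G$, and each contains zero. In the Hilbert sum $\bigoplus_{j\in I_J}\mathcal H_j$, every $g\in G_J$ has the form
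$$g(x)=\langle\theta,\phi_J(x)\rangle,\qquad \phi_J(x)=(K_j(x_j,\cdot))_{j\in I_J},\qquad\|\theta\|^2\le8s,\quad\|\phi_J(x)\|^2\le3s.\tag{4.5}$$
Let $\Sigma_J=P(\phi_J\otimes\phi_J)$ and $D_J(\lambda)=\operatorname{tr}\Sigma_J(\Sigma_J+\lambda)^{-1}$. Define $\hat D_J(\lambda)$ in the same way from $P_n$.

LEMMA 3. *For all $\lambda>0$, $D_J(\lambda)\le Cs\lambda^{-\alpha}$. For $1/n\le\lambda\le1$, $\mathbb E\max_J\hat D_J(\lambda)\le Cs(\lambda^{-\alpha}+L)$.*

PROOF. For $\lambda>1$, use $D_J(\lambda)\le3s/\lambda$. Otherwise put $m=\lceil\lambda^{-\alpha}\rceil$ and $\pi_j=\sum_{\ell>m}\psi_{j\ell}^2$. Then $0\le\pi_j\le1$, $\pi_0=0$ and $P\pi_j\le C\lambda^{1-\alpha}$.

Compute the trace in the basis $(\psi_{j\ell})$. Bound $\Sigma_J(\Sigma_J+\lambda)^{-1}$ by the identity for $\ell\le m$, and by $\Sigma_J/\lambda$ for $\ell>m$. This gives
$$D_J(\lambda)\le3sm+\sum_{j\in I_J}P\pi_j/\lambda,$$
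which proves the first claim. The same inequality holds for $\hat D_J$ with $P_n$ in place of $P$.

If $\lambda\ge1/n$, then $W_j=P_n\pi_j/\lambda$ is a sum of independent variables in $[0,1]$. Thus $\mathbb Ee^{W_j}\le e^{2\mathbb EW_j}\le\exp(C\lambda^{-\alpha})$. Two applications of Jensen's inequality give
$$\mathbb E\max_{|J|=s}\frac1s\sum_{j\in J}W_j\le\log\Big(\frac1s\sum_{j=1}^d\mathbb Ee^{W_j}\Big)\le L+C\lambda^{-\alpha}.$$
Finally, $I_J\setminus\{0\}$ is covered by two sets of size $s$. □

### 4.2. Proof of Theorem 1.

Take $\bar f=f^*$, $r=\lfloor n|f^*|_1\rfloor/n$ and $M=\min(\lceil V\rceil,4n)$. Apply Lemma 1 to the classes $G_J$, with
$$u_g=T_M(\ell_{f^*+g}-\ell_{f^*}),\qquad w(g)=\|g\|_2^2/(4V),$$
and with $4V$ as the constant called $M$ in that lemma. By (4.5), $\|g\|_2^2\ge\langle\theta,(\Sigma_J+\lambda)\theta\rangle-8s\lambda$. Symmetrization, (4.3) and completion of the square give
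$$\Phi\le\max_J\mathbb E\sup_{G_J}\Big\{2P_n\sigma g-\frac{\|g\|_2^2}{64V}\Big\}\le\frac{s\lambda}{8V}+\frac{64V}n\max_JD_J(\lambda).$$
Choose $\lambda=(V^2/n)^{1/(1+\alpha)}$ and use Lemma 3. With probability at least $1-e^{-t}$, for all $g\in G$,
$$(P-P_n)u_g\le\frac{\|g\|_2^2}{4V}+\Gamma,\qquad\Gamma=C\Big\{V^{\frac{1-\alpha}{1+\alpha}}s\nu_n+\frac{V(sL+t)}n\Big\}.$$

If $M=4n$, truncation does not change the loss difference. Otherwise $M\ge V$, and $|z-T_M(z)|\le z^2/(4M)$ shows that it changes the mean by at most $\|g\|_2^2/(4V)$. Assumption 3 applies throughout $\mathcal F_{s,r}$, so
$$P_nT_M(\ell_f-\ell_{f^*})\ge\tfrac12\mathcal R(f)-\Gamma\qquad\text{for all }f\in\mathcal F_{s,r}.\tag{4.6}$$

Shrinking the nonconstant components of $f^*$ by a common factor gives $f^\circ\in\mathcal F_{s,r}$ with $\|f^\circ-f^*\|_\infty\le1/n$. Since $T_M$ is odd and 1-Lipschitz, (4.6) shows that the criterion (3.1) at $f^\circ$ is at most $\Gamma+1/n$. Hence $f'=\hat f_{s,r,M}$ satisfies $P_nT_M(\ell_{f'}-\ell_{f^\circ})\le\Gamma+2/n$. A second use of (4.6) yields $\mathcal R(f')\le4\Gamma+6/n$.

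Let $f$ be the candidate that Lemma 2 associates with $f'$. As $|f|_1\le|f'|_1\le|f^*|_1$, Assumption 3 gives $\|f-f'\|_2^2\le2V\{\mathcal R(f)+\mathcal R(f')\}$. Inserting this in Lemma 2 and using the arithmetic-geometric mean inequality, we get
$$\mathcal R(\hat f)\le\mathcal R(f)\le3\mathcal R(f')+C(V+s)u_n.\qquad\square$$

### 4.3. Rademacher Complexity with a Huber Offset.

A quadratic offset can be handled by completing the square, as above. For the offset $aH$, this works only at coordinates where the multiplier is at most $a$ in absolute value. The next lemma shows that the remaining coordinates contribute only the square root of the effective dimension.

LEMMA 4. *Let $\phi_1,\dots,\phi_n$ be vectors of norm at most $\kappa$ in a Hilbert space, with Gram matrix $\mathbb K$. For $\mu>0$, put $D=\operatorname{tr}\mathbb K(\mathbb K+\mu)^{-1}$. Then for $a\in(0,1]$ and $R>0$,*
$$\mathbb E\sup_{\|\theta\|\le R}\sum_i\{\sigma_i\langle\theta,\phi_i\rangle-aH(\langle\theta,\phi_i\rangle)\}\le\frac Ca\Big\{D+R\sqrt{(\mu+\kappa^2)D}\Big\},$$
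*where $C$ is an absolute constant.*

PROOF. By Jensen's inequality, we may replace $\sigma$ by a standard Gaussian vector $\xi$, and $a$ by $b=a\sqrt{2/\pi}$, at the cost of a factor $\sqrt{\pi/2}$.

Define $Xv=\sum_iv_i\phi_i$, $A=\mathbb K(\mathbb K+\mu)^{-1}$ and $z=A\xi$. Then $\|A\|\le1$ and $\mathbb E\|z\|^2=\operatorname{tr}A^2\le D$. With $T_b$ acting on each coordinate, write
$$\xi=T_b(z)+(I-A)\xi+\{z-T_b(z)\}.$$
We bound the contributions of the three parts in turn, and spend the whole offset on the first.

If $|v|\le b$, then $vu-bH(u)\le v^2/(4b)$ for every real $u$. The first part therefore contributes at most $D/(4b)$.

The second part contributes at most $R\,\mathbb E\|X(I-A)\xi\|$. This is at most $R\sqrt{\mu D}$, because $\operatorname{tr}\mathbb K(I-A)^2\le\mu D$.

The third part contributes at most $R\,\mathbb E\|F(\xi)\|$, where $F(\xi)=X\{A\xi-T_b(A\xi)\}$. The map $F$ is odd, so $\mathbb EF(\xi)=0$. It is Lipschitz, and almost everywhere its derivative is $X\Lambda A$, where $\Lambda$ is diagonal with entries $1\{|z_i|>b\}$. Apply the Gaussian Poincaré inequality $\operatorname{Var}\varphi(\xi)\le\mathbb E\|\nabla\varphi(\xi)\|^2$ to each coordinate of $F$ and sum:
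$$\mathbb E\|F(\xi)\|^2\le\mathbb E\|X\Lambda A\|_{\rm HS}^2\le\mathbb E\|X\Lambda\|_{\rm HS}^2\le\kappa^2\sum_i\mathbb P(|z_i|>b)\le\frac{\kappa^2D}{b^2}.$$
Adding the three contributions proves the lemma. □

To handle all supports at once, we need entropy bounds at large scales. Let $\mathcal N_\infty(\delta)$ and $\mathcal N_2(\delta)$ be the covering numbers of $G$, equivalently of $\mathcal F_s$, in $L^\infty(P_n)$ and $L^2(P_n)$. Put $B_0=\sqrt{s\log n}$.

LEMMA 5. (a) *For $B_0\le\delta\le s$, $\log\mathcal N_\infty(\delta)\le CsL(B_0/\delta)^{3/2}$.*

(b) *Under Assumption 2, for all $\delta>0$,*
$$\log\mathcal N_\infty(\delta)\le Cs\{L+(B_0/\delta)^{2\alpha}\},\qquad\log\mathcal N_2(\delta)\le Cs\{L+(s/\delta^2)^\alpha\}.$$

PROOF. We use the measure comparison argument behind the dual Sudakov inequality [9] and [8]. Let $U\subset\mathbb R^n$, and let $\pi$ be a probability measure. Suppose that for each $v\in U$ some probability measure $\pi_v$ gives mass at least $1/2$ to the ball of radius $\delta/2$ about $v$, and that $\mathrm{KL}(\pi_v\|\pi)\le\mathcal K$. By the data processing inequality, $\pi$ gives each such ball mass at least $e^{-2\mathcal K}/4$. The balls about points more than $\delta$ apart are disjoint. Hence
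$$\log\mathcal N(U,\delta)\le2\mathcal K+\log4.\tag{4.7}$$
For example, let $U=\{(\langle\theta,\phi_i\rangle)_i:\|\theta\|\le R\}$ with $\|\phi_i\|\le\kappa$. On the span of the $\phi_i$, use isotropic Gaussian laws centered at $0$ and at $\theta$, with standard deviation $c\delta/(\kappa\sqrt{\log n})$. This gives, in the maximum norm,
$$\log\mathcal N(U,\delta)\le C(1+R^2\kappa^2\delta^{-2}\log n).\tag{4.8}$$

(a) We use Maurey's sampling method. Write $f\in\mathcal F_s$ as a sum of $s+1$ components. Draw $k=\lceil64s^2\delta^{-2}\log n\rceil$ of their indices uniformly with replacement. By Hoeffding's inequality and a union bound over the sample, for some draw the function $(s+1)k^{-1}\sum_{l\le k}f_{j_l}$ is within $\delta/2$ of $f$ in $L^\infty(P_n)$.

For a fixed multiset of indices, (4.8) applies to these functions with $R=(s+1)/\sqrt k$ and $\kappa=\sqrt k$. Their entropy at scale $\delta/2$ is thus at most $Ck$. There are $\binom{d+k}k$ multisets. Put $z=(\delta/B_0)^2\ge1$, so that $k\asymp s/z$. The total entropy is at most $Cs(L+\log z)/z\le CsLz^{-3/4}$.

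(b) Fix a support, at an entropy cost of $sL$. For $\lambda>0$, Assumption 2 gives $\|f_j\|_\infty^2\le C_1^2\lambda^{-\alpha}(\|f_j\|_2^2+\lambda\|f_j\|_K^2)$. By duality, at every point $z$,
$$\sum_\ell\frac{\psi_{j\ell}(z)^2}{b_{j\ell}+\lambda}\le C_1^2\lambda^{-\alpha}.\tag{4.9}$$
Expand $f=\sum_{j,\ell}\theta_{j\ell}\psi_{j\ell}$. Under $\pi$, let the coefficients be independent $N(0,\lambda^\alpha)$. Under $\pi_f$, let them be independent $N(\theta_{j\ell},\lambda^{1+\alpha}/(b_{j\ell}+\lambda))$. The random series converge almost surely at the sample points. By Assumption 1,
$$2\,\mathrm{KL}(\pi_f\|\pi)\le(s+1)\lambda^{-\alpha}+\sum_{j,\ell}\log(1+b_{j\ell}/\lambda)\le Cs\lambda^{-\alpha}.$$
By (4.9), the variance under $\pi_f$ is at most $Cs\lambda$ at each point. So, with probability at least $1/2$, the distance to $f$ is at most $C\sqrt{s\lambda\log n}$ in $L^\infty(P_n)$ and at most $C\sqrt{s\lambda}$ in $L^2(P_n)$. For each norm, choose $\lambda$ to make this distance $\delta/2$, and apply (4.7). □

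PROPOSITION 1. *For $a\in(0,1]$,*
$$\Omega(a):=\mathbb E\sup_{g\in G}\{P_n\sigma g-aP_nH(g)\}\le C\Delta,$$
*where $C$ depends only on $a,\alpha,C_0$. Under the additional conditions of Theorem 2, the middle term of $\Delta$ can be deleted, with $C$ depending also on $C_1$.*

PROOF. *Step 1: decomposition by height.* Let $B\ge1$ and $\epsilon=a/32$. Let $h$ range over those of the numbers $B,2B,4B,\dots$ that are smaller than $4s$. The function $\chi_h=T_{2h}-T_h$ is 1-Lipschitz, is bounded by $h$, and vanishes on $[-h,h]$. For $g\in G$,
$$g=T_B(g)+\sum_h\chi_h(g),\qquad\sum_hh\,1\{|g|>h/2\}\le8H(g).$$
If $|g_i-\tilde g_i|\le\epsilon h$, then
$$\sigma_i\chi_h(g_i)-2\epsilon h\,1\{|g_i|>h/2\}\le\sigma_i\chi_h(\tilde g_i)-\frac\epsilon h\chi_h(\tilde g_i)^2.$$
Indeed, both sides vanish when $|g_i|\le h/2$. Otherwise the inequality follows from the Lipschitz property and $\chi_h^2\le h^2$. Take $\tilde g$ in an $\epsilon h$-net and apply (4.4). We obtain
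$$\Omega(a)\le\Omega_B+\frac1{2\epsilon n}\sum_hh\,\mathbb E\log\mathcal N_\infty(\epsilon h),\qquad\Omega_B=\mathbb E\sup_G\Big\{P_n\sigma T_B(g)-\frac a2P_nH(g)\Big\}.\tag{4.10}$$
Terms with $h\ge B_0/\epsilon$ occur only if $B_0<s$, in which case $w_*=B_0$. By Lemma 5(a), they are bounded by a geometric series and contribute at most $Cw_*sL/n$.

*Step 2: the general case.* Take $B=\min(4s,B_0/\epsilon)\le Cw_*$. Step 1 then covers the whole sum in (4.10), and it remains to bound $\Omega_B$.

Condition on the design. Apply Lemma 1 to the classes $G_J$ and the variables $-\sigma_iT_B(g_i)$, with $w(g)=aP_nH(g)/2$ and $M=2B/a$. The variance condition follows from (4.1). Removing $T_B$ by (4.3), we get
$$\Omega_B\le2\,\mathbb E\max_J\mathbb E_\sigma\sup_{G_J}\Big\{P_n\sigma g-\frac a{32}P_nH(g)\Big\}+\frac{Cw_*sL}n.$$
Put $\lambda=\max(\nu_n,s/n)\in[1/n,1]$. Apply Lemma 4 with $R^2=8s$, $\mu=n\lambda$ and $\kappa^2=3s\le3\mu$. By Lemma 3 and Jensen's inequality, the first term is at most
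$$Cs\Big\{\frac{\lambda^{-\alpha}+L}n+\sqrt{\frac{\lambda^{1-\alpha}}n}+\sqrt{\frac{\lambda L}n}\Big\}.$$
Here $\lambda^{-\alpha}/n\le\nu_n$, and
$$s\sqrt{\lambda^{1-\alpha}/n}=\max\{s\nu_n,\sqrt s\,(s/n)^{1-\alpha/2}\},\qquad s\sqrt{\lambda L/n}\le s\nu_n+s^{3/2}L/n.$$
Since $w_*\ge\sqrt s$, this proves $\Omega(a)\le C\Delta$.

*Step 3: under Assumption 2.* Take $B=1$ in (4.10). The heights not covered by Step 1 satisfy $h\le Cw_*$. By Lemma 5(b), they contribute at most
$$\frac{Cs}n\Big\{w_*L+B_0^{2\alpha}\sum_{h\le Cw_*}h^{1-2\alpha}\Big\}.$$
If $\alpha<1/2$, the second term in braces is at most $CB_0\le C(w_*+\log n)$. If $\alpha\ge1/2$, it is at most
$$CB_0^{2\alpha}\log n\le C(s\log^3n)^\alpha\le C\nu_n^{-\alpha}=Cn\nu_n.$$
In both cases the contribution is at most $C(s\nu_n+w_*sL/n)$.

To bound $\Omega_1$, note that $H(g)\ge T_1(g)^2$. Put $\gamma^2=s\nu_n$, and take a $\gamma$-net of $\{T_1(g):g\in G\}$ in $L^2(P_n)$. If $\tilde u$ is the net point nearest to $u$, then $P_nu^2\ge P_n\tilde u^2/2-\gamma^2$. Apply (4.4) to the net, and Dudley's inequality to the differences $u-\tilde u$. Together with Lemma 5(b), this gives
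$$\Omega_1\le C\,\mathbb E\Big\{\gamma^2+\frac{\log\mathcal N_2(\gamma/2)}n+\int_0^\gamma\sqrt{\frac{\log\mathcal N_2(\delta)}n}\,d\delta\Big\}\le C\Big(s\nu_n+\frac{sL}n\Big).\qquad\square$$

### 4.4. Proof of Theorem 2.

Choose $\bar f\in\mathcal F_s$ whose risk is within $1/n$ of the infimum. Put $u_g=\ell_{\bar f+g}-\ell_{\bar f}$. Fix $a\in(0,1]$ and let $b=a/32$. We have the identity
$$(P-P_n)u_g-2bPH(g)=(P-P_n)\{u_g-bH(g)\}-b(P+P_n)H(g).$$
Replace $P$ on the right by the empirical measure of an independent sample. By Jensen's inequality, this can only increase the expected supremum. The last term is then unchanged when observations are exchanged between the two samples, so symmetrization applies. Since $u_g-bH(g)$ is a 2-Lipschitz function of $g(x)$, (4.3) gives
$$\mathbb E\sup_G\{(P-P_n)u_g-2bPH(g)\}\le2\,\mathbb E\sup_G\{2P_n\sigma g-bP_nH(g)\}=4\Omega(b/2).$$

Next, $|u_g|\le4s$ and $Pu_g^2\le4sPH(g)$. Apply Lemma 1 with $N=1$, $w(g)=aPH(g)$ and $M=4s/a$, and then Proposition 1. With probability at least $1-e^{-t}$,
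$$(P-P_n)u_g\le aPH(g)+C(\Delta+st/n)\qquad\text{for all }g\in G.$$
The candidate $f'=\hat f_{s,s,4n}$ satisfies $P_n(\ell_{f'}-\ell_{\bar f})\le1/n$. Hence, by (4.2),
$$\mathcal R(f')-\mathcal R(\bar f)\le\frac{8a}{c_0}\{\mathcal R(f')+\mathcal R(\bar f)\}+C(\Delta+st/n).\tag{4.11}$$

Let $f$ be the candidate that Lemma 2 associates with $f'$. Since $|f|_1\le|f'|_1\le s$, we have $\|f-f'\|_\infty\le4s$. By (4.1) and (4.2), $\|f-f'\|_2^2\le(32s/c_0)\{\mathcal R(f)+\mathcal R(f')\}$. Lemma 2 therefore gives
$$\mathcal R(f)-\mathcal R(f')\le a\{\mathcal R(f)+\mathcal R(f')\}+Csu_n.\tag{4.12}$$
Choose $a$ small in terms of $c_0$ and $\eta$, and combine (4.11) with (4.12). Since $\mathcal R(\hat f)\le\mathcal R(f)$ and $su_n\le C(s\nu_n+st/n)$, both assertions follow. □

### 4.5. Proof of the Lower Bounds.

**Proof of Theorem 3.** All our designs have the form $pQ^{\otimes d}+(1-p)Q'$, where the members of the RKHS have $Q$-mean zero. The hypotheses have zero intercept and agree $Q'$-almost surely. We call the draws from $Q^{\otimes d}$ *informative*, and we tell the estimator which draws these are. Write $\mathcal R_f$ for the excess risk in model (3.4) with $f^*=f$.

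*Step 1: separation.* Let $g=f-f'$ be a difference of hypotheses, and let $\varsigma$ be its norm in $L^2(Q^{\otimes d})$. Under $Q^{\otimes d}$, $g$ is a sum of independent centered variables bounded by 2. Its fourth moment is therefore at most $3\varsigma^4+4\varsigma^2$. The last inequality of (4.1), with $B^2=6\varsigma^2+8$, gives $Q^{\otimes d}H(g)\ge H(\varsigma)/8$. By (4.2), for every function $\tilde f$,
$$\mathcal R_f(\tilde f)+\mathcal R_{f'}(\tilde f)\ge c_0\,p\,H(\varsigma)/64.\tag{4.13}$$

We use Fano's inequality in the following form. Suppose that a family $\mathcal W$ has at least 16 hypotheses, and that the law of the data under each is within Kullback–Leibler divergence $\frac14\log|\mathcal W|$ of a fixed law. Then every test has average error probability at least $1/2$. If the hypotheses are also $\varsigma$-separated, (4.13) gives a lower bound of $c_0pH(\varsigma)/128$.

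*Step 2: the term $s\nu_n$.* Take $p=1$ and $m=\lceil C_2n\nu_n\rceil$, where $C_2\ge32$ is large enough that $nb_m\le m/32$. For $\omega\in\{\pm1\}^{sm}$, put
$$f_\omega(x)=\sum_{j=1}^s\sum_{\ell=1}^m\omega_{j\ell}\sqrt{\frac{b_m}{mb_\ell}}\,\psi_\ell(x_j).$$
Then $f_\omega\in\mathcal F_s$ and $\|f_\omega\|_2^2=sb_m$. By the Varshamov–Gilbert lemma [13, Lemma 4.7], there are at least $e^{sm/8}$ sign vectors at mutual Hamming distance at least $sm/4$. The corresponding functions are $\sqrt{sb_m}$-separated. The divergence from the model $f^*=0$ is $nsb_m\le sm/32$. Whenever $b_m\asymp m^{-1/\alpha}$ for this value of $m$, Step 1 gives the lower bound $cs\nu_n$.

*Step 3: proof of (b).* We prove a lower bound of the order of the second term, and then use whichever of the two designs is harder. If $sL$ is bounded by a constant, Step 2 suffices. So assume that $sL$ is large, and put $k=\max(1,\lfloor s/4\rfloor)$. Then $d\ge4k$. By [13, Lemma 4.10], there is a family $\mathcal W$ of $k$-subsets of $\{1,\dots,d\}$ whose symmetric differences have size at least $k/2$, with $\log|\mathcal W|\ge ck\log(d/k)\ge c'sL$.

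Let $Q'$ be the law of $(z,\dots,z)$ with $z\sim Q$, so that every marginal of the design equals $Q$. For $S\in\mathcal W$, put $f_S(x)=\sum_{j\in S}\psi_1(x_j)$. These functions agree under $Q'$ and are $\sqrt{kb_1/2}$-separated.

For the reference law, draw each informative response from $N(-z_\tau,1+kb_1)$, independently of $x$, and leave the other observations unchanged. The divergence from this law is $np\log(1+kb_1)\le np\log(es)$. Take $p=c''sL/(n\log(es))\le1$ with $c''$ small. Step 1 gives a lower bound of order $p\sqrt s$, as required.

*Step 4: the designs for (a).* Use the linear kernel. Let $Q$ be uniform on $\{\pm\beta\}^m$, where $m\beta^2\le1$, and let $Q'$ be the point mass at zero. Each marginal has $m$ nonzero eigenvalues, all equal to $p\beta^2$. Assumption 1 thus holds, with constant one, if $p\beta^2\le m^{-1/\alpha}$.

Suppose that $v\ge1$ and $s\beta^2\le v^2$. We check that Assumption 3 holds with constant $V_0v$ for every $f^*\in\mathcal F_s$. If $|f|_1\le|f^*|_1$, then $g=f-f^*$ satisfies $|g_0|\le2$ and $\sum_{j\ge1}\|g_j\|_K^2\le4s$. Under either component of the mixture, $g$ is a constant plus a Rademacher sum. Its second moment is at most $8v^2$, and its fourth moment is at most three times the square of the second. Hence $Pg^4\le24v^2Pg^2$. Taking $B=7v$ in (4.1) and using (4.2), we get
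$$Pg^2\le14vPH(g)\le V_0v\,\mathcal R(f).$$

If $v_*=1$, take $p=1$, $m=\lceil32n\nu_n\rceil$ and $\beta^2=m^{-1/\alpha}$. Then $m\beta^2\le1$, $s\beta^2\le s\nu_n\le1$ and $n\beta^2\le m/32$. Step 2 proves (a) in this case.

*Step 5: the case $v_*>1$.* Put
$$v=\min(V/V_0,v_*),\quad m=\big\lfloor(n/v^2)^{\frac\alpha{1+\alpha}}\big\rfloor,\quad\beta=\frac v{\sqrt s},\quad N=sm,\quad p=\frac N{16n}.$$
We have $m\ge1$ because $v^2\le s\le n$, and $p\le1$ because $s\nu_n\le1$. The bound $v\le v_*$ gives $m\beta^2\le(n^\alpha v^2)^{1/(1+\alpha)}/s\le1$. Also $p\beta^2\le mv^2/n\le m^{-1/\alpha}$. By Step 4, the models with
$$f_u(x)=m^{-1/2}\sum_{j=1}^s\langle u_j,x_j\rangle,\qquad u=(u_1,\dots,u_s)\in[-1,1]^N,$$
belong to $\mathcal P(s,V)$. The distance between $f_u$ and $f_{u'}$ in $L^2(Q^{\otimes d})$ is $v\|u-u'\|/\sqrt N$.

Draw $u$ uniformly from the cube. The expected number of informative observations is $N/8$, so with probability at least $3/4$ there are at most $N/2$. Fix covariates with this property, and fix the errors and any randomization of the estimator. The data now depend on $u$ only through its projection onto a subspace of dimension at most $N/2$. For $\epsilon\in(0,1)$, let
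$$E=\{u\in[-1,1]^N:\ \mathcal R_{f_u}(\tilde f)<c_0pH(\epsilon v)/128\}.$$
Two points of $E$ with the same projection produce the same $\tilde f$. By (4.13), they are within distance $\epsilon\sqrt N$ of each other.

A ball of radius $\sqrt N$ in any dimension $k$ has volume $(\pi N)^{k/2}/\Gamma(1+k/2)\le e^{\pi N}$. The projection of the cube lies in such a ball. Fubini's theorem therefore gives
$$\operatorname{vol}(E)\le e^{2\pi N}\epsilon^{N/2}\le2^N/4$$
for a small absolute constant $\epsilon$. With probability at least $9/16$, the excess risk is thus at least
$$cpv\ge c'\,v^{\frac{1-\alpha}{1+\alpha}}s\nu_n.$$
Since $v\ge\min(V,v_*)/V_0$, this proves (a). □

**Proof of the corollaries.** The lower bounds come from Theorem 3. For the upper bounds, take $t=3$.

In Corollary 1, suppose first that $V\le v_*$. Then $V\le\sqrt s$ and $L\le(n/s)^\alpha\le(n/V^2)^{\alpha/(1+\alpha)}$, so the first term of Theorem 1 dominates. If $V>v_*$, use Theorem 2. The condition on $L$ gives $w_*sL/n\le\sqrt s\,(s/n)^{1-\alpha/2}$, and hence $\Delta\le3v_*^{(1-\alpha)/(1+\alpha)}s\nu_n$.

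In Corollary 2, the eigenvalues are of order $\ell^{-1/\alpha}$, and Assumption 2 is the Gagliardo–Nirenberg inequality. The second assertion of Theorem 2 applies. □
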